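\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\norm[1]{\|#1\|}
\newcommand\ad{\operatorname{ad}}
\def\G{\mathsf{G}}
\def\g{\mathfrak{g}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}

\title{A Short Convergence Proof for Lie NAG-SC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lie NAG-SC is an explicit momentum optimizer on compact Lie groups, for which Kong and Tao gave an accelerated rate under $L$-smoothness and local strong convexity. This article derives their rate from two inequalities: one for the decay of potential plus kinetic energy, and one for the increment of a position--momentum cross term. The proof covers every step size $h\le 1/\sqrt{2L}$ with positive momentum coefficient, so the curvature-dependent restrictions on the step size and on the radius of the convex region can be dropped. It does not use co-coercivity, which fails for left-trivialized gradients. The printed statement of the theorem needs three repairs, which are explained.
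\end{abstract}

\section{Introduction}
For a $\mu$-strongly convex and $L$-smooth potential, momentum can reduce the iteration count of gradient descent from order $L/\mu$ to order $\sqrt{L/\mu}$. On a Lie group, momentum can be stored in the Lie algebra, so Nesterov's method can be written using only gradients and the exponential map. Kong and Tao \cite{KT} proposed this optimizer and named it Lie NAG-SC. Their main result \cite[Thm.~14]{KT} is its accelerated local convergence.

Their proof expands the increment of a four-term Lyapunov function, regroups the pieces over several pages using co-coercivity, and then tunes three auxiliary parameters. This work offers a shorter route:
\begin{itemize}
\item The ordinary mechanical energy is shown to decrease, by applying convexity at a single auxiliary point. This also confines the iterates to the potential well.
\item Adding a small multiple of one cross term turns the decrease into the accelerated rate.
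\item Curvature is controlled by one observation: geodesics in a convex set are minimizing, so a well inside such a set is too shallow to produce large commutators.
\end{itemize}

\subsection{Related work}
The closest work is \cite{KT}, which discretizes the dynamics of Tao and Ohsawa \cite{TO} and adapts the Euclidean analysis of Shi, Du, Jordan and Su \cite{SDJS}. We know of no other proof for this optimizer. Our cross term is, up to a factor, the part of their Lyapunov function that involves the logarithm, and they too estimate it by differentiating the logarithm. They also consider an energy similar to ours, whose global monotonicity they obtain only for non-accelerating step sizes \cite[Thm.~37]{KT}.

The Euclidean ingredients of our proof are known. Monotonicity of the energy along Nesterov's method appears in \cite[Lemma~4]{JNJ} and in \cite{ACR}, where the energy and the distance to the minimizer are also estimated separately. Perturbing an energy by a small cross term is classical; see, e.g., \cite{MPTOD}. Comparing the convexity and smoothness bounds at a third point is the textbook proof of co-coercivity \cite[Thm.~2.1.5]{Nes}. What is added here is the choice of that point on the group and the control of the resulting commutator.

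Accelerated methods on general manifolds are studied in \cite{ZS,AS,KY}, and Zhou \cite{Zhou} gives one whose iterates provably stay in the initial ball. These are different algorithms, which use the logarithm map or parallel transport.

\subsection{Main results}
Let $U$ be a potential on a compact Lie group $\G$, and let $DU(g):=T_g\mathsf L_{g^{-1}}\nabla U(g)$ be its left-trivialized gradient. Starting from $(g_0,\xi_0)$, with $g_{-1}:=g_0\exp(-h\xi_0)$, Lie NAG-SC iterates
\begin{equation}\label{eq:nag}
\begin{cases}
\xi_{k+1}=(1-\gamma h)\xi_k-(1-\gamma h)h\big(DU(g_k)-DU(g_{k-1})\big)-h\,DU(g_k),\\
g_{k+1}=g_k\exp(h\xi_{k+1}).
\end{cases}
\end{equation}
Algorithm~1 of \cite{KT} takes $\xi_0=0$. With $\gamma=2\sqrt\mu$, we prove the rate
\begin{equation}\label{eq:c}
c:=\Big(1+\frac{\sqrt\mu\,h}{30}\Big)^{-1}
\end{equation}
for arbitrary $\xi_0$ (Thm.~\ref{thm:rate}). For $\xi_0=0$ we also recover the prefactor of \cite{KT} (Cor.~\ref{cor:KT}).

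The statement printed in \cite{KT} needs three repairs. Its bound can fail at $k=0$. Its prefactor can fail when $\xi_0\neq0$. Its separation condition is degenerate as written, and we read it as a margin between the well and the complement of the convex region. Rmk.~\ref{rmk:printed} gives the details and says what is obtained without such a margin.

\section{Preliminaries and setup}
\subsection{Lie groups with $\ad$ skew-adjoint}\label{sec:group}
As in \cite{KT}, $\G$ carries a left-invariant metric for which every $\ad_X=[X,\cdot\,]$ is skew-adjoint on the Lie algebra $\g$. Write $d$ for the distance and $A:=\max_{\norm X=1}\norm{\ad_X}_{op}$. We use the following standard facts \cite{dC,Hall}.

The geodesics are the curves $g\exp(tX)$. The left-trivialized velocity of a curve $g\exp X_t$ is
\begin{equation}\label{eq:dexp}
\frac{1-e^{-\ad_{X_t}}}{\ad_{X_t}}\,\dot X_t=\int_0^1e^{-\tau\ad_{X_t}}\dot X_t\,d\tau .
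\end{equation}
This operator is an average of isometries. Hence $\exp$ is $1$-Lipschitz, and
\begin{equation}\label{eq:cosine}
d(e,\exp X\exp Y)=d(\exp(-X),\exp Y)\le\norm{X+Y}.
\end{equation}
A proper subsegment of a minimizing geodesic is the unique minimizer between its endpoints. These endpoints are not conjugate, and the logarithm based at either one is smooth near the other. Since the operator in \eqref{eq:dexp} is singular when $\ad_{X_t}$ has eigenvalue $2\pi i$,
\begin{equation}\label{eq:conj}
g\exp(tX),\ t\in[0,1],\text{ is minimizing}\quad\Longrightarrow\quad\norm{\ad_X}_{op}\le2\pi .
\end{equation}

\subsection{Assumptions on the potential and the initialization}
Let $S\subset\G$ be geodesically convex: any $g,\hat g\in S$ are joined by exactly one geodesic within $S$, and it is minimizing. We write this geodesic as $g\exp(t\log g^{-1}\hat g)$, $t\in[0,1]$.

\begin{assumption}[Smoothness and local strong convexity]\label{as:U}
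$U\in\mathcal C^1(\G)$ attains its minimum over $S$ at $g_*$, and there are $L,\mu>0$ such that for all $g,\hat g\in S$,
\begin{gather*}
\norm{DU(\hat g)-DU(g)}\le L\,d(g,\hat g),\\
U(\hat g)\ge U(g)+\ip{DU(g)}{\log g^{-1}\hat g}+\tfrac\mu2\,d(g,\hat g)^2 .
\end{gather*}
\end{assumption}

The initial kinetic energy is $K_0:=\frac12\norm{\xi_1+h\,DU(g_0)}^2$, which vanishes if $\xi_0=0$. The \textbf{well} $S_0$ is the connected component of $g_0$ in $\{U\le U(g_0)+K_0\}$. Set
\[
\cE_0:=\begin{cases}
U(g_0)-U(g_*)-\frac{h^2}4\norm{DU(g_0)}^2,&\xi_0=0,\\[2pt]
U(g_0)-U(g_*)+K_0,&\xi_0\ne0.
\end{cases}
\]
The smaller value for $\xi_0=0$ serves only to match the constants of \cite{KT}. It is nonnegative whenever $S$ is a neighbourhood of $S_0$ (Lemma~\ref{lem:well}(b)).

\begin{assumption}[Parameters and separation]\label{as:init}
$0<h\le1/\sqrt{2L}$, $\gamma=2\sqrt\mu$, $\gamma h<1$, and
\[
d(S_0,\G\setminus S)>h\sqrt{\cE_0}.
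\]
\end{assumption}
The condition $\gamma h<1$ is automatic if $L>2\mu$. It is implicit in \cite{KT}, whose proof assumes $\gamma h\le1/7$.

\subsection{Rescaled dynamics}
Put $\delta:=\gamma h$, $\beta:=1-\delta$, $f:=h^2(U-U(g_*))$ and $F:=h^2DU$. On $S$, the map $F$ is $\frac12$-Lipschitz, $f\ge0$, and
\begin{equation}\label{eq:convex}
f(\hat g)\ge f(g)+\ip{F(g)}{\log g^{-1}\hat g}+\tfrac{\delta^2}8\,d(g,\hat g)^2 .
\end{equation}
Write $f_k:=f(g_k)$, $F_k:=F(g_k)$ and $x_k:=\log g_*^{-1}g_k$. In terms of the step $s_k:=h\xi_k$ and the momenta
\[
v_k:=s_k+F_{k-1},\qquad w_k:=v_k-F_k,
\]
the scheme \eqref{eq:nag} becomes
\begin{equation}\label{eq:scheme}
v_{k+1}=\beta w_k,\qquad s_{k+1}=v_{k+1}-F_k,\qquad g_{k+1}=g_k\exp s_{k+1}.
\end{equation}

\section{Convergence of Lie NAG-SC in discrete time}
Assumptions~\ref{as:U} and~\ref{as:init} are in force in the next three statements. The complete proofs are in Appendices~\ref{app:well} and~\ref{app:nag}. Define the energy by
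\[
E_0:=h^2\cE_0,\qquad E_k:=f_k+\tfrac12\norm{v_{k+1}}^2\quad(k\ge1).
\]
If $\xi_0\ne0$, the second formula also holds at $k=0$.

\begin{theorem}[Decay of the energy]\label{thm:energy}
For every $k\ge1$,
\begin{equation}\label{eq:energy}
f_k+\tfrac12\norm{w_k}^2+\tfrac1{50}\norm{F_k}^2\le E_{k-1},
\end{equation}
and the segment $g_k\exp(ts_{k+1})$, $t\in[0,1]$, lies in $S_0\cap\{f\le E_0\}$.
\end{theorem}

A linear rate also requires dissipation of $f_k$ itself. This is supplied by the cross term
\[
P_k:=\beta\ip{v_k}{x_k}+\tfrac\delta2\norm{x_k}^2 .
\]
\begin{lemma}[Increment of the cross term]\label{lem:cross}
For every $k\ge1$,
\[
P_{k+1}-P_k\le-\ip{F_k}{x_k}+10\norm{w_k}^2+\tfrac1\delta\norm{F_k}^2 .
\]
\end{lemma}

For the Lyapunov function $V_k:=E_k+\frac\delta{50}P_{k+1}$, the two $\norm{F_k}^2$ terms cancel, and the rate follows.

\begin{theorem}[Convergence rate of Lie NAG-SC]\label{thm:rate}
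All iterates $g_k$, $k\ge0$, lie in $S_0$. For every $k\ge1$, with $c$ as in \eqref{eq:c},
\[
U(g_k)-U(g_*)\le c^k\Big[\cE_0+\tfrac1{100}\big(\sqrt{2K_0}+3\sqrt\mu\,d(g_0,g_*)\big)^2\Big].
\]
\end{theorem}

To compare with \cite{KT}, let $\cL_0$ be the initial value of their Lyapunov function. In our variables,
\begin{equation}\label{eq:L0}
h^2\cL_0=\tfrac1\beta f_{-1}+\tfrac14\norm{s_0}^2+\tfrac14\big\|v_0+\tfrac\delta\beta x_0\big\|^2-\tfrac{1+\beta}{4\beta}\norm{F_{-1}}^2 .
\end{equation}

\begin{corollary}[The theorem of Kong and Tao]\label{cor:KT}
Let Assumption~\ref{as:U} hold, and let $\xi_0=0$, $0<h\le1/\sqrt{2L}$, $\gamma=2\sqrt\mu$ and $\gamma h<1$. Suppose $g_0$ lies in a component $S_0'$ of a sub-level set of $U$ with $d(S_0',\G\setminus S)>h\sqrt{\cL_0}$. Then
\[
U(g_k)-U(g_*)\le c^k\cL_0\qquad\text{for all }k\ge1.
\]
\end{corollary}

In \cite{KT} the level is $\cL_0/\beta$, the set $S$ must lie within distance $a/A$ of $g_*$ for some $a<2\pi$, and $h=\min\{1/\sqrt{2L},\,1/(2p(a))\}$ with $p(a)=a/(1-e^{-a})$. Cor.~\ref{cor:KT} includes these choices. It also shows that the loss of rate through $p(a)$, whose necessity was left open in \cite{KT}, can be avoided.

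\begin{remark}[Differences from the printed statement]\label{rmk:printed}
Appendix~\ref{app:printed} supports the following points.
\begin{enumerate}
\item The bound with prefactor $\cL_0$ can fail at $k=0$, even on a circle. Hence we take $k\ge1$.
\item For $\xi_0\ne0$ it can also fail at $k=1$. Thm.~\ref{thm:rate} gives the same rate for such initial conditions, with its own well and prefactor.
\item The separation condition is printed as $d(S_0',S-S_0')>h\sqrt{\cL_0}$. Since $S$ is connected, this distance is zero whenever $S-S_0'$ is nonempty. The condition is used in \cite[Cor.~34]{KT} to keep the next iterate in the region where the Lyapunov estimate applies, so we read it as the distance to $\G\setminus S$. We do not prove the variant with no margin at all, $S=S_0'$, at the level $\cL_0/\beta$. However, if $U$ is globally $L$-smooth and $\xi_0=0$, separation can be omitted as soon as $S$ contains the component of $g_0$ in $\{f\le\frac94f_0\}$.
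\end{enumerate}
\end{remark}

\appendix
\section{Properties of the potential well}\label{app:well}
Let $y:[0,1]\to S$ be a smooth curve with left-trivialized velocity $\eta_t$. Then $\norm{F(y_t)-F(y_0)}\le\frac12\int_0^t\norm{\eta_\tau}\,d\tau$. Integrating $\frac d{dt}f(y_t)=\ip{F(y_t)}{\eta_t}$ and using $(\int\norm\eta)^2\le\int\norm\eta^2$ gives
\begin{equation}\label{eq:smooth}
f(y_1)\le f(y_0)+\int_0^1\Big(\ip{F(y_0)}{\eta_t}+\tfrac14\norm{\eta_t}^2\Big)dt .
\end{equation}
Let $u:=f_0+\frac12\norm{v_1}^2\ge E_0$, so that $S_0$ is a component of $\{f\le u\}$. By Assumption~\ref{as:init}, every point within distance $\sqrt{E_0}$ of $S_0$ belongs to $S$.

\begin{lemma}\label{lem:well}\leavevmode
\begin{enumerate}
\item[(a)] Let $g\in S_0$ and $q(t):=f(g)+t\ip{F(g)}X+\frac{t^2}4\norm X^2$. If $q(1)\le u$, then $g\exp(tX)\in S_0$ and $f(g\exp(tX))\le q(t)$ for $t\in[0,1]$.
\item[(b)] $\norm F^2\le f$ on $S_0$. Moreover $g_*\in S_0$, so $F(g_*)=0$.
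\item[(c)] If $\norm X\le3\sqrt{E_0}$, then $g_*\exp X\in S$, $\log\exp X=X$ and $\norm{\ad_X}_{op}\le\pi$. In particular, $A^2E_0\le\pi^2/9<11/10$.
\item[(d)] If $g\in S$ and $f(g)\le E_0$, then $x=\log g_*^{-1}g$ is smooth near $g$, and $\norm{\ad_x}_{op}\le2\pi/(1+\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $q$ is convex, $q\le u$ on $[0,1]$. By \eqref{eq:smooth}, $f(g\exp(tX))\le q(t)$ as long as the segment stays in $S$. As $S$ is a neighbourhood of the closed component $S_0$, the segment cannot leave $S_0$.

(b) Taking $X=-2F(g)$ in (a) gives $0\le f(g)-\norm{F(g)}^2$. By convexity, $f\le f_0$ on the geodesic from $g_0$ to $g_*$, so $g_*\in S_0$.

(c) By (a), $S_0$ contains the closed ball of radius $2\sqrt{E_0}$ about $g_*$. Hence $S$ contains the closed ball of radius $3\sqrt{E_0}$. The geodesic $g_*\exp(tX)$, $t\in[-1,1]$, thus lies in $S$ and is minimizing. Its second half is a unique minimizer, and \eqref{eq:conj} applies to $2X$.

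(d) By \eqref{eq:convex} at $g_*$, we have $\delta\norm x\le\sqrt{8E_0}$. By (c), the geodesic $g_*\exp(tx)$, $t\in[-\delta,1]$, lies in $S$ and is minimizing. Both claims now follow from Sec.~\ref{sec:group}.
\end{proof}

\section{Proofs for the NAG-SC discretization}\label{app:nag}
If $E_0=0$, then $f_0=0$ and $v_1=0$ by Lemma~\ref{lem:well}(b), so the iterates stay at $g_*$. We therefore assume $E_0>0$.

\begin{proof}[Proof of Thm.~\ref{thm:energy}]
We use induction on $k$. Note that \eqref{eq:energy} implies $E_k\le E_{k-1}$.

\emph{First step from rest.} Let $\xi_0=0$ and $k=1$. Then $s_1=-F_0$ and $w_1=-F_1$, and the step stays in $S_0$ by Lemma~\ref{lem:well}(a). Convexity gives $f_1\le f_0-\ip{F_1}{F_0}$, and smoothness gives $\norm{F_1-F_0}\le\frac12\norm{F_0}$. Hence
\[
f_1+\tfrac12\norm{w_1}^2\le f_0-\tfrac12\norm{F_0}^2+\tfrac12\norm{F_1-F_0}^2\le E_0-\tfrac18\norm{F_0}^2\le E_0-\tfrac1{18}\norm{F_1}^2 .
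\]

\emph{Every other step.} Here $g_{k-1}\in S_0$ and $E_{k-1}=f_{k-1}+\frac12\norm{v_k}^2\le E_0$. Since
\[
f_{k-1}+\ip{F_{k-1}}{s_k}+\tfrac14\norm{s_k}^2\le f_{k-1}+\tfrac12\norm{s_k+F_{k-1}}^2=E_{k-1},
\]
Lemma~\ref{lem:well}(a) places the segment from $g_{k-1}$ to $g_k$ in $S_0\cap\{f\le E_0\}$. It remains to prove \eqref{eq:energy}.

We apply convexity at the point $g_k\exp(-w_k)$, reached from $y_0=g_{k-1}$ along the curve
\[
y_t:=g_k\exp(-X_t),\qquad X_t:=s_k+t\Delta,\qquad\Delta:=w_k-s_k=F_{k-1}-F_k .
\]
By \eqref{eq:dexp}, its left-trivialized velocity is $-\zeta_t$, where $\zeta_t:=\int_0^1e^{\tau\ad_{X_t}}\Delta\,d\tau$. Lemma~\ref{lem:well}(b) and Cauchy--Schwarz give $\norm{s_k}\le\norm{v_k}+\sqrt{f_{k-1}}\le\sqrt{3E_0}$. Thus, for $t\in[0,1]$,
\[
\norm{\zeta_t}\le\norm\Delta\le\tfrac12\norm{s_k}\le\sqrt{E_0},\qquad\norm{X_t}\le3\sqrt{E_0}.
\]
So the curve stays in $S$, and $\log g_k^{-1}y_1=-w_k$ by Lemma~\ref{lem:well}(c). From \eqref{eq:convex} and \eqref{eq:smooth},
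\[
f_k-\ip{F_k}{w_k}\le f(y_1)\le f_{k-1}-\int_0^1\Big(\ip{F_{k-1}}{\zeta_t}-\tfrac14\norm{\zeta_t}^2\Big)dt .
\]
Substitute $v_k=w_k+F_k$ and $F_{k-1}=F_k+\Delta$, and complete the square:
\begin{equation}\label{eq:R}
R:=E_{k-1}-f_k-\tfrac12\norm{w_k}^2\ge\int_0^1\Big(\tfrac12\norm{F_k+\zeta_t}^2+\ip\Delta{\zeta_t}-\tfrac34\norm{\zeta_t}^2\Big)dt .
\end{equation}
On an abelian group $\zeta_t=\Delta$, and the last two terms sum to $\frac14\norm\Delta^2$. In general,
\begin{equation}\label{eq:comm}
\ip\Delta{\zeta_t}-\tfrac34\norm{\zeta_t}^2\ge\tfrac14\norm\Delta^2-\tfrac5{48}\norm{[X_t,\Delta]}^2 .
\end{equation}
To see this, split $\g$ orthogonally into the kernel of $\ad_{X_t}$, where equality holds, and planes on which $\ad_{X_t}$ acts as $i\alpha$. Here $0<\alpha\le\pi$ by Lemma~\ref{lem:well}(c). On such a plane, \eqref{eq:comm} reads
\[
\alpha\sin\alpha-\tfrac32(1-\cos\alpha)-\tfrac14\alpha^2+\tfrac5{48}\alpha^4\ge0 .
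\]
This holds because the left side and its first three derivatives vanish at $0$, while its fourth derivative is $\alpha\sin\alpha+\frac52(1-\cos\alpha)\ge0$.

Now $[X_t,\Delta]=[w_k,\Delta]$. Define $r$ by $\frac12\norm{w_k}^2=(1+r)E_0$. Since $A^2E_0<\frac{11}{10}$, the right side of \eqref{eq:comm} is at least $(\frac1{48}-\frac{11}{48}r)\norm\Delta^2$. Also $\norm\Delta\ge\norm{\zeta_t}$, and $\frac12\norm{F_k+\zeta_t}^2+\frac1{48}\norm{\zeta_t}^2\ge\frac1{50}\norm{F_k}^2$ by Cauchy--Schwarz. Therefore
\[
-rE_0\ \ge\ R\ \ge\ \tfrac1{50}\norm{F_k}^2-\tfrac{11}{48}\,r\norm\Delta^2 ,
\]
where the first inequality uses $E_{k-1}\le E_0$ and $f_k\ge0$. As $\norm\Delta^2\le E_0$, this forces $r\le0$. Hence $R\ge\frac1{50}\norm{F_k}^2$, which is \eqref{eq:energy}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Abbreviate $v=v_{k+1}$ and $s=s_{k+1}=v-F_k$, and let $x(t):=\log(g_*^{-1}g_k\exp(ts))$ for $t\in[0,1]$. By Thm.~\ref{thm:energy}, Lemma~\ref{lem:well}(d) applies along this segment. Inverting \eqref{eq:dexp} and using $\frac{2i\theta}{1-e^{-2i\theta}}=\theta\cot\theta+i\theta$, we get
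\[
\dot x=s+\tfrac12[x,s]-Bs .
\]
Here $B$ is symmetric, with eigenvalue $1-\theta\cot\theta$ where $\ad_x$ has eigenvalues $\pm2i\theta$. Since $0\le\theta\le\pi/(1+\delta)$ and $-\theta/(\pi-\theta)\le\theta\cot\theta\le1$, we have $0\preceq B\preceq1+1/\delta$.

Next, $\ip v{[x,v]}=0$, and completing the square gives $-\ip v{B(v-F_k)}\le\frac14\ip{F_k}{BF_k}$. Thus
\[
\ip v{\dot x-s}\le\pi\norm v\norm{F_k}+\tfrac{1+\delta}{4\delta}\norm{F_k}^2 .
\]
Integrate over $t$, and use $\norm{x_{k+1}}\le\norm{x_k+s}$ from \eqref{eq:cosine}:
\[
P_{k+1}\le\beta\ip v{x_k+s}+\tfrac\delta2\norm{x_k+s}^2+\pi\norm v\norm{F_k}+\tfrac{1-\delta^2}{4\delta}\norm{F_k}^2 .
\]
By \eqref{eq:scheme}, $\beta v+\delta s=\beta v_k-F_k$, so the first two terms on the right equal
\[
P_k-\ip{F_k}{x_k}+(1-\tfrac\delta2)\norm v^2-\ip v{F_k}+\tfrac\delta2\norm{F_k}^2 .
\]
Consequently,
\[
P_{k+1}-P_k+\ip{F_k}{x_k}\le\norm v^2+(1+\pi)\norm v\norm{F_k}+\tfrac1{2\delta}\norm{F_k}^2 .
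\]
The claim follows from $(1+\pi)\norm v\norm{F_k}\le9\norm v^2+\frac12\norm{F_k}^2$ and $\norm v\le\norm{w_k}$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:rate}]
Let $k\ge1$. Since $1-\beta^2\ge\delta$, Thm.~\ref{thm:energy} gives $E_k-E_{k-1}\le-\frac\delta2\norm{w_k}^2-\frac1{50}\norm{F_k}^2$. By \eqref{eq:convex}, $\ip{F_k}{x_k}\ge f_k+\frac{\delta^2}8\norm{x_k}^2$. Together with Lemma~\ref{lem:cross}, these yield
\begin{equation}\label{eq:decay}
V_k-V_{k-1}\le-\tfrac\delta{50}M_k,\qquad M_k:=f_k+15\norm{w_k}^2+\tfrac{\delta^2}8\norm{x_k}^2 .
\end{equation}
We have $2\delta P_{k+1}=\norm{\beta v_{k+1}+\delta x_{k+1}}^2-\norm{\beta v_{k+1}}^2$, so $V_k\ge f_k$ for $k\ge1$. The same identity and $\norm{x_{k+1}}\le\norm{x_k}+\norm{v_{k+1}}+\norm{F_k}$ give, for all $k\ge0$,
\begin{equation}\label{eq:upper}
V_k\le E_k+\tfrac1{100}\big(\norm{v_{k+1}}+\delta\norm{x_k}+\delta\norm{F_k}\big)^2 .
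\end{equation}
For $k\ge1$, Lemma~\ref{lem:well}(b) bounds the right side by
\[
E_k+\tfrac3{100}\big(\norm{w_k}^2+\delta^2\norm{x_k}^2+f_k\big)\le\tfrac65M_k .
\]
Hence \eqref{eq:decay} implies $(1+\frac\delta{60})V_k\le V_{k-1}$, and so $f_k\le V_k\le c^kV_0$. Finally, \eqref{eq:upper} at $k=0$ and $\norm{F_0}\le\frac12\norm{x_0}$ give $V_0\le E_0+\frac1{100}(\norm{v_1}+\frac32\delta\norm{x_0})^2$. Divide by $h^2$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:KT}]
We have $S_0\subset S_0'$, so $S$ is a neighbourhood of $S_0$. This is all that parts (a) and (b) of Lemma~\ref{lem:well} need, hence $E_0\ge0$. For $\xi_0=0$, Eq.~\eqref{eq:L0} expands to
\[
h^2\cL_0=\tfrac1\beta E_0+\tfrac\delta{2\beta}\ip{F_0}{x_0}+\tfrac{\delta^2}{4\beta^2}\norm{x_0}^2 .
\]
Thus $\cL_0\ge\cE_0+\mu\,d(g_0,g_*)^2$. So Assumption~\ref{as:init} holds, and the prefactor in Thm.~\ref{thm:rate} is at most $\cL_0$.
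\end{proof}

\section{More details about the printed statement}\label{app:printed}
Nothing in this appendix is used in the proofs above.

\paragraph{The prefactor.}
On a sufficiently long circle, take an $L$-smooth $U$ that equals $Lx^2/10$ on the arc $S=(-10,10)$. For large $L$, the step size of \cite{KT} is $h=1/\sqrt{2L}$, so $f=x^2/20$. Any small $\mu$, and hence any small $\delta$, is admissible.
\begin{itemize}
\item Take $x_0=1$, $\xi_0=0$ and $\delta=1/50$. Then $h^2\cL_0\approx0.0496$, $f_0=0.05$ and $h^2\cL_0/\beta\approx0.0506$. So $g_0$ is in the prescribed sub-level set, yet the bound fails at $k=0$.
\item Take $x_0=1.2$ and $s_0=0.2$, so that $f_{-1}=0.05$ and $f_0=0.072$. As $\delta\to0$, we have $h^2\cL_0\to0.0775$, $x_1\to1.26$ and $f_1\to0.07938$. So for small $\delta$ the bound fails at $k=1$.
\end{itemize}

\paragraph{Omitting the separation condition.}
Let $U$ be globally $L$-smooth, $\xi_0=0$ and $g_0\ne g_*$. Suppose $S$ contains the component of $g_0$ in $\{f\le\frac94f_0\}$. Then \eqref{eq:smooth} holds for all curves, so parts (a) and (b) of Lemma~\ref{lem:well} hold. For $g\in S_0$ and $\norm X\le\sqrt{f_0}$,
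\[
f(g\exp X)\le\big(\sqrt{f(g)}+\tfrac12\norm X\big)^2\le\tfrac94f_0 .
\]
Hence $d(S_0,\G\setminus S)\ge\sqrt{f_0}>\sqrt{E_0}$, which is the separation in Assumption~\ref{as:init}.

\paragraph{Why co-coercivity is avoided.}
The proof in \cite{KT} uses the inequality \cite[Lemma~23]{KT}
\[
U(\hat g)-U(g)-\ip{DU(g)}{\log g^{-1}\hat g}\ge\tfrac1{2L}\norm{DU(\hat g)-DU(g)}^2 .
\]
On the unit quaternions, $U(g)=-\operatorname{Re}g$ is strongly convex near $1$, with $DU(g)=\operatorname{Im}g$ and $L=1$. Take $g\ne1$ near $1$, a unit $X\in\g$ orthogonal to $\operatorname{Im}g$, and $\hat g=g\exp(tX)$. The left side is $(1-\cos t)\operatorname{Re}g$, while the right side is $t^2/2+O(t^3)$. So the inequality fails for small $t\neq0$.

\end{document}
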